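# THE MARGINAL VALUE OF A LINE IN THE DRIFT CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

We ask whether production lines have diminishing returns in the average cost Brownian drift control problem. We assume a finite buffer, constant variance, linear delay and capacity costs, positive net costs of idling and rejection, and changeover costs proportional to the capacity switched. Measured in cost, returns need not diminish. When the buffer grows and the changeover and rejection costs grow with it at suitable exponential rates, the optimal average cost converges to a staircase in the number of lines. Even with identical lines and sufficient capacity, any given number of consecutive lines can save almost nothing while the next one saves almost the entire cost. Measured in buffer space, returns do diminish: wherever it is finite, the smallest buffer that meets a given cost target is convex in the installed capacity, for lines of any sizes added in a fixed order. Finally, for identical lines and a buffer that it would not pay to shrink, the cost saving can rise from one line to the next by at most the cost of idling one line. This bound is sharp.

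*Keywords and phrases:* Drift control, changeover costs, capacity flexibility, marginal analysis, convexity.

## 1. Introduction

Consider a build-to-order plant whose backlog evolves as a Brownian motion in a finite buffer. The controller adjusts the drift by starting up and shutting down production lines. She pays for these changeovers, for running the lines, for delaying orders, for idling when the backlog is empty and for rejecting orders when the buffer is full. Before she can do any of this, someone must decide how many lines to build.

Ormeci Matoglu, Vande Vate and Wang (2015) develop a linear programming method for the control problem and propose using it to value additional lines. In their computational study (§8.1) three lines cover demand, and they solve the problem with three, four, six and eight. They report the decreasing marginal values they expected, and they stop at eight lines because the last two save less than \$5 per hour. In this paper we ask whether decreasing marginal value is a property of the model. Can a line be worth more than the one before it, and if so, by how much?

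It can be worth far more. Spare lines that are almost never used still determine how late the controller can react to a growing backlog. The later she can react, the less often she pays for a changeover, and the fewer lines she needs to keep running permanently. The number of permanent lines is an integer, so the benefit of many spare lines can arrive all at once. We also show that diminishing returns are restored when a line is valued by the buffer space it replaces.

The drift control problem with two rates goes back to Rath (1977) and Chernoff and Petkau (1978); see also Ormeci Matoglu, Vande Vate and Yu (2019). Ghosh and Weerasinghe (2007) optimize the buffer size in a model without changeover costs. Ormeci Matoglu and Vande Vate (2011) treat many rates with changeover costs. The closest work to ours is Vande Vate (2021). For proportional changeover costs he constructs smooth relative value functions and shows that an optimal policy uses each rate on a single interval and moves only between adjacent rates. Our §5 is a self-contained construction of the same kind, and we claim no novelty for the form of the policy it yields. Our theorems compare optimal values across different sets of rates, and we know of no earlier results on their convexity when changeovers are costly.

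For queues in which every server is always available, the corresponding question has a positive answer. Dyer and Proll (1977) prove that the mean wait in an M/M/c queue is convex in the number of servers, and Weber (1980) extends this to G/GI/m queues. These results justify adding servers by marginal analysis. Maccio and Down (2016) study how many servers to leave on permanently in a queue with setup times.

Under the assumptions of §2, we make three contributions. (1) We identify the limit of the optimal cost in a large-buffer regime and show that it can have arbitrarily long plateaus followed by a collapse (Theorem 3.1 and Corollary 3.1). (2) We prove that the buffer needed for an attainable cost target is convex in the installed capacity (Theorem 3.2). (3) For identical lines and a buffer that is not oversized, we give a sharp bound on how far the optimal cost can depart from convexity (Theorem 3.3).

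In §2 we describe the model and in §3 we state the results. In §4 we prove the staircase limit. In §5 we construct relative value functions for a given cost target, and in §6 we use them to prove convexity of the buffer. In §7 we bound the departure from convexity in cost. In §8 we give a small numerical example.

## 2. The drift control problem with $N$ lines

Let $b_0<b_1<\cdots$, where $b_n$ is the processing rate of the first $n$ lines minus the arrival rate. Line $n$ has capacity $\lambda_n=b_n-b_{n-1}$. The lines are *identical* if $\lambda_n=\lambda$ for all $n$. The variance $\sigma^2$ does not depend on $n$, and we choose the unit of time so that $\sigma^2=2$.

Fix a filtered probability space carrying a Brownian motion $B$. A *policy for $N$ lines* is an adapted right-continuous process $n(t)\in\{0,\dots,N\}$ with finitely many jumps in bounded intervals. The backlog is
$$X(T)=-\int_0^T b_{n(t)}\,dt+\sqrt2\,B(T)+A(T)-R(T),$$
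where $A$ and $R$ are the minimal continuous nondecreasing processes that keep $X$ in $[0,\Theta]$. They record idling at $0$ and rejection at $\Theta$.

Changing from $m$ lines to $n$ lines costs
$$K(m,n)=k_+(b_n-b_m)^++k_-(b_m-b_n)^+,$$
where $k_+,k_->0$. We write $k=k_++k_-$. The average cost of a policy is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T hX(t)\,dt+UA(T)+MR(T)+\sum_{0<t\le T}K(n(t-),n(t))\Big].$$
A capacity cost of $cb_n$ per unit time needs no separate term. Since $X$ is bounded, it has the same effect as replacing $U$ by $U+c$ and $M$ by $M-c$. We assume this has been done, and that $U>0$, $M>0$ and $h\ge0$.

Let $\gamma_N(\Theta)$, or simply $\gamma_N$, be the infimum of the average cost over policies for $N$ lines. The *marginal value* of line $N$ is $V_N=\gamma_{N-1}-\gamma_N\ge0$. The *buffer requirement* for a cost target $\gamma$ is
$$\Theta_N(\gamma)=\inf\{\Theta>0:\gamma_N(\Theta)\le\gamma\},$$
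with $\inf\emptyset=\infty$.

We use two verification lemmas. Call a function *piecewise smooth* if its domain splits into finitely many intervals, on each of which it extends to a $C^1$ function on the closure. Let $g_0,\dots,g_N$ be piecewise smooth on $[0,\Theta]$, with any jumps interior and upward, and let $f_n'=g_n$. For a policy with finitely many expected changeovers by time $T$, the Itô–Tanaka formula gives
$$\begin{aligned}\mathbb E\big[f_{n(T)}(X(T))-f_{n(0)}(0)\big]\ge\mathbb E\Big[&\int_0^T(g_n'-b_ng_n)(X)\,dt+\int_0^Tg_n(X)\,(dA-dR)\\&+\sum_{0<t\le T}(f_{n(t)}-f_{n(t-)})(X(t))\Big],\end{aligned}\tag{2.1}$$
where $n=n(t)$ in the integrals. Equality holds if the $g_n$ are continuous.

The first lemma expresses the lower bound conditions of Ormeci Matoglu and Vande Vate (2011) in terms of derivatives.

**Lemma 2.1.** *Suppose $g_0,\dots,g_N$ are as above and satisfy*
$$g_n'(x)\ge\gamma-hx+b_ng_n(x)\quad\text{for all but finitely many }x,\tag{2.2}$$
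$$\int_0^\Theta|g_{n-1}-g_n|\,dx\le k\lambda_n\quad(n\ge1),\tag{2.3}$$
$$g_n(0)\ge-U,\qquad g_n(\Theta)\le M.\tag{2.4}$$
*Then $\gamma_N(\Theta)\ge\gamma$. The inequality is strict if $g_n(\Theta)<M$ for all $n$.*

*Proof.* By (2.3) we can choose the constants of integration so that $-k_-\lambda_n\le f_{n-1}-f_n\le k_+\lambda_n$. Summing gives
$$f_m-f_n\le K(m,n)\quad\text{for all }m,n.\tag{2.5}$$
The right side of (2.1) is then at least $\gamma T$ minus the expected cost up to time $T$, and the left side is bounded. This proves the first claim.

For the second, let $w(x)=(e^{rx}-1)/r$ with $r=\max\{1,b_N\}$. Then $w(0)=0$ and $w'-b_nw\ge1$ for $n\le N$. For small $\epsilon>0$ the functions $g_n+\epsilon w$ satisfy the hypotheses with $\gamma+\epsilon$ in place of $\gamma$. □

**Lemma 2.2.** *Consider a policy with finitely many expected changeovers in bounded intervals. For each $n$ it uses, let $f_n$ be a $C^2$ function with $f_n''\le\gamma-hx+b_nf_n'$. Suppose the policy*

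1. *changes from $m$ to $n$ lines only at points where $f_m-f_n\ge K(m,n)$,*
2. *idles with $n$ lines running only if $f_n'(0)=-U$, and*
3. *rejects with $n$ lines running only if $f_n'(\Theta)\ge M$.*

*Then its average cost is at most $\gamma$. It is less than $\gamma$ if the inequality in 3 is strict.*

*Proof.* Now (2.1) is an equality, and its right side is at most $\gamma T$ minus the expected cost. For the strict version, subtract $\epsilon\int_0^xw$ from every $f_n$. □

## 3. Main results

For $b_n>0$ let
$$C_n=Ub_n+h/b_n,$$
the cost of running $n$ lines permanently with an unlimited buffer.

**Theorem 3.1.** *Fix the rates, $U$, $h$ and numbers $0<\kappa<\rho$. Let $k$ and $M$ depend on $\Theta$ so that $\Theta^{-1}\log k\to\kappa$ and $\Theta^{-1}\log M\to\rho$ as $\Theta\to\infty$. Suppose that $b_N>\rho$ and that*
$$\varphi_N=\frac{\kappa\,b_N}{b_N-\rho+\kappa}$$
*is not one of $b_0,\dots,b_N$. Then*
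$$\lim_{\Theta\to\infty}\gamma_N(\Theta)=\min\{C_n:\ n\le N,\ b_n>\varphi_N\}.$$

When $h=0$ the limit is $U$ times the first rate above $\varphi_N$. The quantity $\varphi_N$ is convex in $b_N$, and rounding it up to an available rate produces a staircase.

**Corollary 3.1.** *Suppose $b_m>0$ and $h<Ub_mb_{m+1}$, so that $C_m<C_{m+1}$. For every $P>m$ there are $\kappa$ and $\rho$ such that, in the limit of Theorem 3.1,*
$$\gamma_N\to C_{m+1}\quad\text{for }m<N\le P,\qquad\gamma_N\to C_m\quad\text{for }N>P.$$

Thus lines $m+2,\dots,P$ together save an amount tending to zero, while line $P+1$ saves a fraction of the cost tending to $1-C_m/C_{m+1}$. With identical lines and $h=0$ this fraction is $\lambda/(b_m+\lambda)$, which can be arbitrarily close to one.

For a concrete case, keep the rates, the variance, and the delay, idling and capacity costs of Ormeci Matoglu, Vande Vate and Wang (2015). In their units $b_n=10560n-26400$, $U=418.18$ and $C_n=Ub_n+h\sigma^2/(2b_n)$, so $C_3/C_4<0.34$. Take $m=3$ and $P=8$. For a suitable buffer and suitable changeover and rejection costs, lines five through eight together save less than any prescribed amount, and the ninth line cuts the cost by more than 66%. This does not contradict the figures reported for their instance. It shows that small savings from the last few lines do not in general justify stopping.

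Valuing lines in buffer space gives a different picture.

**Theorem 3.2.** *Let $N\ge1$ and let $\gamma$ be any target with $\Theta_{N-1}(\gamma)<\infty$. Then*
$$\frac{\Theta_N(\gamma)-\Theta_{N+1}(\gamma)}{\lambda_{N+1}}\ \le\ \frac{\Theta_{N-1}(\gamma)-\Theta_N(\gamma)}{\lambda_N}.$$

The lines need not be identical, and they need not cover demand. Marginal analysis is therefore valid for trading capacity against buffer space at a fixed operating cost. The same construction shows that a plateau preceding a drop in cost is never exactly flat.

**Proposition 3.1.** *If $V_{N+1}=0$, then $V_n=0$ for all $n>N$.*

Our last result bounds the departure from convexity in cost. Call the buffer $\Theta$ *oversized for $N$ lines* if $\gamma_N(x)<\gamma_N(\Theta)$ for some $x<\Theta$.

**Theorem 3.3.** *Suppose the lines are identical. Let $0\le N_1<N<N_2$, $d=N_2-N_1$ and $\theta=(N_2-N)/d$. If the buffer is not oversized for $N$ lines, which is always so when $h=0$, then*
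$$\gamma_N\le\theta\gamma_{N_1}+(1-\theta)\gamma_{N_2}+\Big(1-\frac1d\Big)\lambda\min\{U,M\}.\tag{3.1}$$
*For no $d\ge2$ can the factor $1-1/d$ be replaced by a smaller number depending only on $d$.*

Taking $N_1=N-1$ and $N_2=N+j$ gives, under the same hypotheses,
$$V_{N+1}+\dots+V_{N+j}\le j\,\big(V_N+\lambda\min\{U,M\}\big).$$
In particular $V_{N+1}\le V_N+\lambda U$, where $\lambda U$ is the cost per unit time of idling one line.

## 4. The staircase limit

The policy behind Theorem 3.1 runs at a base rate $b$ and starts all remaining lines when the backlog reaches $\tau\Theta$. Changeovers contribute negligibly if $b\tau>\kappa$. Rejections then do so as well if $b_N(1-\tau)>\rho-\kappa$. The proof shows that these two requirements determine the limit.

*Proof of Theorem 3.1.* Since $b_N>\rho$, we have $\kappa<\varphi_N<\rho$. For $b>0$,
$$b-\varphi_N\ \text{ has the sign of }\ 1-\frac{\rho-\kappa}{b_N}-\frac\kappa b.\tag{4.1}$$

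**Upper bound.** Let $n\le N$ with $b=b_n>\varphi_N$, and let $\gamma=C_n+\epsilon$ with $\epsilon>0$. The function
$$F(x)=-U+\frac{hx}b+\frac\epsilon b(e^{bx}-1)$$
satisfies $F'=\gamma-hx+bF$ and $F(0)=-U$. If $n=N$, then $F(\Theta)\ge M$ for large $\Theta$, and Lemma 2.2 shows that running all $N$ lines costs at most $\gamma$.

If $n<N$, use (4.1) to choose $\tau$ with $\kappa/b<\tau<1-(\rho-\kappa)/b_N$, and put $S=\tau\Theta$. The solution of $G'=\gamma-hx+b_NG$ with $G(\Theta)=M$ is
$$G(x)=Me^{-b_N(\Theta-x)}+\int_x^\Theta e^{-b_N(t-x)}(ht-\gamma)\,dt\le Me^{-b_N(\Theta-x)}+\frac{h\Theta}{b_N}.$$
Since $\rho-b_N(1-\tau)<\kappa$, we have $\int_0^SG\le e^{\kappa\Theta}$ for large $\Theta$. Also $\int_0^SF\sim\epsilon b^{-2}e^{b\tau\Theta}$, and $b\tau>\kappa$. Hence for large $\Theta$
$$\int_0^S(F-G)\,dx\ge k(b_N-b_n).$$
Choose antiderivatives $f_n$ of $F$ and $f_N$ of $G$ with $(f_N-f_n)(0)=K(N,n)$. Then $(f_n-f_N)(S)\ge K(n,N)$.

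Consider the policy that runs $n$ lines until $X$ reaches $S$, runs $N$ lines until $X$ returns to $0$, and repeats. It satisfies the hypotheses of Lemma 2.2. Therefore $\limsup\gamma_N\le C_n$.

**Lower bound.** Let $\gamma>0$ be the claimed limit. Choose $b\in(\kappa,\varphi_N)$ larger than every rate that lies below $\varphi_N$. By (4.1) we can choose $\tau\in(0,1)$ with $1-(\rho-\kappa)/b_N<\tau<\kappa/b$. Then
$$b\tau<\kappa,\qquad b\tau+b_N(1-\tau)<\rho.\tag{4.2}$$
Put $S=\tau\Theta$. Let $g\ge0$ be the continuous function with $g(0)=0$, $g'=\gamma+bg$ on $(0,S)$ and $g'=\gamma+b_Ng$ on $(S,\Theta)$. Then
$$g(S)=\frac\gamma b(e^{b\tau\Theta}-1),\qquad g(\Theta)\le\frac\gamma b\,e^{(b\tau+b_N(1-\tau))\Theta}.$$
For $n\le N$ define
$$g_n(x)=\begin{cases}-U+hx/b_n&\text{if }b_n>\varphi_N\text{ and }x<S,\\ g(x)&\text{otherwise.}\end{cases}$$
On the linear pieces (2.2) reads $C_n\ge\gamma$, which holds by the choice of $\gamma$. Elsewhere it holds because $g\ge0$ and the rate in the equation for $g$ is at least $b_n$.

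For large $\Theta$ the jumps at $S$ are upward, since $g(S)$ grows exponentially. The integrals in (2.3) are $O(\Theta e^{b\tau\Theta})$, so (4.2) gives (2.3) and (2.4) for large $\Theta$. Lemma 2.1 yields $\gamma_N\ge\gamma$. □

*Proof of Corollary 3.1.* Fix $b^*\in(b_P,b_{P+1})$. Take $\kappa\in(0,b_m)$ so close to $b_m$ that no rate lies in $[\kappa,b_m)$ and
$$\rho:=\kappa+b^*(1-\kappa/b_m)<b_{m+1}.$$
On $b>\rho$ the function $\kappa b/(b-\rho+\kappa)$ is strictly decreasing, takes values in $(\kappa,\rho)$, and equals $b_m$ at $b^*$. So $\varphi_N\in(b_m,b_{m+1})$ for $m<N\le P$, and $\varphi_N\in(\kappa,b_m)$ for $N>P$. Finally,
$$C_{n+1}-C_n=\lambda_{n+1}\Big(U-\frac h{b_nb_{n+1}}\Big)>0\quad\text{for }n\ge m.$$
Theorem 3.1 now gives both limits. □

## 5. Relative value functions for a cost target

Fix $\gamma$ and $\Theta$. We construct one sequence of functions that decides, for every $N$ and every buffer $x\le\Theta$, whether $\gamma_N(x)\le\gamma$.

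### 5.1. Curves and thresholds

An *$n$-curve* is a solution on $[0,\Theta]$ of
$$G'(x)=\gamma-hx+b_nG(x).$$
It satisfies $(e^{-b_nx}G')'=-he^{-b_nx}$, and so
$$G'(x_0)\le0\quad\text{implies}\quad G'\le0\text{ on }[x_0,\Theta].\tag{5.1}$$
Call a curve *proper* if it is negative at $0$ and positive somewhere. A proper curve is strictly increasing and then, possibly, strictly decreasing. The set where it is nonnegative is an interval $[z,Z]$ with $0<z<Z\le\Theta$. The curve is positive on $(z,Z)$, and it vanishes at $Z$ if $Z<\Theta$.

Let $G_0$ be the $0$-curve with $G_0(0)=-U$. If $G_0$ is not proper, then $G_0\le0$, and Lemma 2.1 with every $g_n=G_0$ gives $\gamma_N(x)>\gamma$ for all $N$ and all $x\le\Theta$. In our applications $\gamma_N(\Theta)\le\gamma$ for some $N$, so we assume that $G_0$ is proper. Set $s_0=0$.

Suppose we have a proper $(n-1)$-curve $G_{n-1}$, nonnegative exactly on $[z_{n-1},Z_{n-1}]$, and a point $s_{n-1}\in[0,z_{n-1})$. Let
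$$I(x)=\int_{z_{n-1}}^xe^{-b_nt}G_{n-1}(t)\,dt.$$
This function decreases strictly to zero on $[0,z_{n-1}]$ and increases strictly on $[z_{n-1},Z_{n-1}]$. Let $s_n$ be the smallest $s\in[s_{n-1},z_{n-1}]$ such that
$$I(s)\le I(Z_{n-1})\quad\text{and}\quad\int_0^{Z_{n-1}}e^{b_nx}\big(I(s)-I(x)\big)^+dx\le k.\tag{5.2}$$
Both left sides are continuous in $s$, and both inequalities are strict at $s=z_{n-1}$. So $s_n$ exists and $s_n<z_{n-1}$. Let $S_n\in(z_{n-1},Z_{n-1}]$ solve $I(S_n)=I(s_n)$, and define
$$y_n(x)=\lambda_ne^{b_nx}\big(I(s_n)-I(x)\big),\qquad G_n=G_{n-1}-y_n,\qquad a_n=\frac1{\lambda_n}\int_{s_n}^{S_n}y_n\,dx.$$
Then $a_n\le k$, the function $y_n$ vanishes at $s_n$ and $S_n$, and
$$y_n>0\text{ on }(s_n,S_n),\qquad y_n<0\text{ on }(S_n,Z_{n-1}].\tag{5.3}$$
Differentiating gives
$$y_n'=b_ny_n-\lambda_nG_{n-1}=b_{n-1}y_n-\lambda_nG_n,\tag{5.4}$$
from which $G_n$ is an $n$-curve.

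To see that $G_n$ is proper, note that (5.4) gives $\int_{s_n}^{S_n}e^{-b_{n-1}t}G_n(t)\,dt=0$. Since $G_n<0$ on $[s_n,z_{n-1}]$, it is positive somewhere in $(z_{n-1},S_n)$. By (5.1) it is then increasing, and hence negative, on $[0,z_{n-1}]$. Moreover $G_n(Z_{n-1})\ge0$ by (5.3). Thus
$$s_{n-1}\le s_n<z_{n-1}<z_n<S_n\le Z_{n-1}\le Z_n,\tag{5.5}$$
and the construction continues.

Call line $n$ *terminal* if $S_n=Z_{n-1}$. In that case $S_n=\Theta$ or $G_n(S_n)=0$, so $Z_n=S_n$. If $s_n>s_{n-1}$, one of the inequalities (5.2) is tight. Hence
$$s_n=s_{n-1},\quad\text{or}\quad a_n=k,\quad\text{or line }n\text{ is terminal.}\tag{5.6}$$

**Lemma 5.1.** *Let $n\ge1$.*

*(i) $S_n\le S_{n+1}$, with equality only if line $n+1$ is terminal. If line $n$ is terminal, then so is line $n+1$, and $S_{n+1}=S_n$.*

*(ii) If $s_{n+1}=s_n$, then $s_n=0$.*

*(iii) If line $n+1$ is not terminal, then $a_n\le a_{n+1}$.*

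*Proof.* Let $\delta=y_{n+1}/\lambda_{n+1}-y_n/\lambda_n$. By (5.4),
$$\delta'=b_n\delta+G_{n-1}-G_{n+1}=b_n\delta+y_n+y_{n+1}.$$
So $e^{-b_nx}\delta$ is strictly increasing on $J=[s_{n+1},\min\{S_n,S_{n+1}\}]$, an interval with $z_n$ in its interior.

Suppose $S_{n+1}\le S_n$. Then $\delta(S_{n+1})\le0$, so $\delta<0$ on $[s_{n+1},S_{n+1})$. It follows that $s_{n+1}\ne s_n$ and $a_{n+1}<a_n\le k$. By (5.6) line $n+1$ is terminal, and so $S_{n+1}=Z_n\ge S_n$. If line $n$ is terminal, then $S_{n+1}\le Z_n=S_n$ and this argument applies. This proves (i).

Suppose $s_{n+1}=s_n$. The previous paragraph shows that $S_n<S_{n+1}$, so line $n$ is not terminal and $J=[s_n,S_n]$. Since $\delta(s_n)=0$, we have $\delta>0$ on the rest of $J$. Hence $a_n<a_{n+1}\le k$. Now (5.6) forces $s_n=s_{n-1}$, and induction gives $s_n=s_0=0$. This proves (ii).

If line $n+1$ is not terminal, then $a_{n+1}=k$ or $s_{n+1}=s_n$. In both cases $a_n\le a_{n+1}$. □

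### 5.2. A test for the target

Let $j_N(x)$ be the number of $i\in\{1,\dots,N\}$ with $S_i<x$, and define
$$E_N(x)=\begin{cases}G_{j_N(x)}(x)&\text{if }0\le x\le Z_N,\\0&\text{if }Z_N<x\le\Theta.\end{cases}$$
This function is continuous, because $y_i(S_i)=0$ for each $i$ and $G_N(Z_N)=0$ when $Z_N<\Theta$.

**Proposition 5.1.** *(i) There are continuous piecewise smooth functions $g_0,\dots,g_N$ on $[0,\Theta]$ that satisfy (2.2), (2.3) and $-U\le g_n\le E_N$.*

*(ii) For $0<x\le\Theta$, the numbers $\gamma-\gamma_N(x)$ and $E_N(x)-M$ are both positive, both zero or both negative.*

*Proof.* (i) Let
$$g_n=E_N-\sum_{i=1}^ny_i\,1_{[s_i,S_i]}.$$
These functions are continuous and at most $E_N$. They satisfy (2.3) because $a_n\le k$.

For $x>Z_N$ they all vanish. There (2.2) holds because $\gamma-hx\le\gamma-hZ_N=G_N'(Z_N)\le0$.

For $x\le Z_N$, put $j=j_N(x)$ and let $l\ge j$ be the number of $i\in\{1,\dots,N\}$ with $s_i\le x$. The thresholds are ordered, so $x\in[s_i,S_i]$ exactly when $j<i\le l$. Hence $g_n(x)=G_i(x)$, where $i$ is the integer in $[j,l]$ nearest to $n$. Note that $x\le Z_j$, since either $j=N$ or $x\le S_{j+1}\le Z_j$.

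To verify (2.2) we need $(b_i-b_n)G_i(x)\ge0$. If $i>n$, then $i=j$ and $S_j<x\le Z_j$, so $G_i(x)\ge0$. If $i<n$, then $i=l$ and $x<s_{l+1}<z_l$, so $G_i(x)<0$.

In every case $s_i\le x\le Z_i$, so $G_i(x)\ge G_i(s_i)$. For $i\ge1$ we have $G_i(s_i)=G_{i-1}(s_i)\ge G_{i-1}(s_{i-1})$. Thus $g_n(x)\ge G_0(0)=-U$.

(ii) Apply Lemma 2.1 to the restrictions of the $g_n$ to $[0,x]$. It shows that $E_N(x)\le M$ implies $\gamma_N(x)\ge\gamma$, and that strict inequality implies strict inequality.

Now suppose $E_N(x)\ge M$, so that $x\le Z_N$. Let $j=j_N(x)$. No line $i\le j$ is terminal, since otherwise Lemma 5.1(i) would give $Z_N=S_i<x$. Let $m$ be the largest $i\le j$ with $s_i=0$. Then $G_m(0)=-U$. By Lemma 5.1 and (5.6),
$$0<s_{m+1}<\dots<s_j,\qquad S_{m+1}<\dots<S_j<x,\qquad a_{m+1}=\dots=a_j=k.$$

With buffer $x$, keep $m$ lines running permanently. For $m<i\le j$, start line $i$ when the backlog rises to $S_i$ and shut it down when the backlog falls to $s_i$. This policy idles only with $m$ lines running and rejects only with $j$ lines running.

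Choose antiderivatives $f_i$ of $G_i$ with $(f_{i-1}-f_i)(S_i)=k_+\lambda_i$ for $m<i\le j$. Since $a_i=k$, we also have $(f_i-f_{i-1})(s_i)=k_-\lambda_i$. Finally $G_j(x)=E_N(x)\ge M$. Lemma 2.2 gives $\gamma_N(x)\le\gamma$, strictly if $E_N(x)>M$. □

## 6. Diminishing returns in buffer space

By Proposition 5.1, the buffer requirement is the point at which $E_N$ first reaches the height $M$. We therefore compare the curves horizontally, through their inverses. Miao (2026) also inverts the derivative of a value function, in order to study action regions in a problem without changeover costs.

*Proof of Theorem 3.2.* Choose $\Theta$ with $\gamma_{N-1}(\Theta)\le\gamma$ and carry out the construction of §5. For $n\ge N-1$, the number $\Theta_n=\Theta_n(\gamma)$ is the first point at which $E_n=M$. Since $\Theta_{N+1}\le\Theta_N\le\Theta_{N-1}$, we may assume that $\Theta_{N+1}<\Theta_N$.

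**Step 1: Inverting the curves.** The functions $E_N$ and $E_{N+1}$ agree on $[0,S_{N+1}]$, so $\Theta_{N+1}>S_{N+1}$. Let $n\in\{N-1,N,N+1\}$. Then $\Theta_n\le Z_n$, and $E_n=G_n$ on $(S_{N+1},\Theta_n]$. Thus $G_n(\Theta_n)=M$ and $G_n<M$ just to the left of $\Theta_n$. By (5.1), $G_n'>0$ on $[0,\Theta_n)$.

Let $\xi_n:[G_n(0),M]\to[0,\Theta_n]$ be the inverse. It is continuous, $\xi_n(M)=\Theta_n$, and for $p<M$
$$\xi_n'(p)=\frac1{D_n(p)},\qquad D_n(p)=\gamma-h\xi_n(p)+b_np>0.\tag{6.1}$$
For $n=N,N+1$ put $\alpha_n=G_n(s_n)$ and $\beta_n=G_n(S_n)$. All four numbers are values of $G_N$ at the corresponding thresholds, so
$$\alpha_N\le\alpha_{N+1}<\beta_N\le\beta_{N+1}<M.$$
Since also $\alpha_N=G_{N-1}(s_N)$, all three inverses are defined on $[\alpha_{N+1},M]$.

Let $\theta=\lambda_{N+1}/(\lambda_N+\lambda_{N+1})$, so that $b_N=\theta b_{N-1}+(1-\theta)b_{N+1}$, and set
$$\eta=\theta\xi_{N-1}+(1-\theta)\xi_{N+1}.$$
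The theorem is the statement $\xi_N(M)\le\eta(M)$.

**Step 2: The inequality holds at some height.** Computing the area between $G_{n-1}$ and $G_n$ by horizontal slices gives
$$\lambda_na_n=\int_{\alpha_n}^{\beta_n}(\xi_n-\xi_{n-1})\,dp,\qquad n=N,N+1.$$
By (5.3) and $\Theta_N\le\Theta_{N-1}\le Z_{N-1}$, the difference $\xi_N-\xi_{N-1}$ is nonnegative on $[\alpha_N,\beta_N]$ and nonpositive on $[\beta_N,M]$. Line $N+1$ is not terminal, because $S_{N+1}<\Theta_N\le Z_N$. Lemma 5.1(iii) therefore gives
$$\int_{\alpha_{N+1}}^{\beta_{N+1}}\frac{\xi_N-\xi_{N-1}}{\lambda_N}\,dp\ \le\ a_N\ \le\ a_{N+1}=\int_{\alpha_{N+1}}^{\beta_{N+1}}\frac{\xi_{N+1}-\xi_N}{\lambda_{N+1}}\,dp.$$
At some $p_0\in[\alpha_{N+1},\beta_{N+1}]$ the first integrand is at most the second. Equivalently, $\xi_N(p_0)\le\eta(p_0)$.

**Step 3: The inequality persists.** Let
$$\bar D=\theta D_{N-1}+(1-\theta)D_{N+1}=\gamma-h\eta+b_Np.$$
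By (6.1) and the convexity of $t\mapsto1/t$, we have $\eta'\ge1/\bar D$. So on $[p_0,M)$
$$(\eta-\xi_N)'\ge\frac1{\bar D}-\frac1{D_N}=\frac h{\bar D\,D_N}\,(\eta-\xi_N).$$
The coefficient on the right is continuous on $[p_0,M)$. An integrating factor shows that $\eta-\xi_N\ge0$ there, and continuity extends this to $p=M$. □

*Proof of Proposition 3.1.* Take $\gamma=\gamma_N(\Theta)=\gamma_{N+1}(\Theta)$. By Proposition 5.1, $E_N(\Theta)=E_{N+1}(\Theta)=M$, and so $Z_N=\Theta$. If $S_{N+1}<\Theta$, then (5.3) gives
$$E_{N+1}(\Theta)-E_N(\Theta)=-y_{N+1}(\Theta)>0,$$
a contradiction. So $S_{N+1}=\Theta$, and by Lemma 5.1(i), $S_n=\Theta$ for all $n>N$. For these $n$ we have $E_n(\Theta)=M$, and hence $\gamma_n(\Theta)=\gamma$. □

## 7. Averaging and rounding

Averaging two policies driven by the same Brownian motion is the standard route to convexity when controls are divisible (see, for example, Menaldi and Taksar, 1989). Here the average runs a fractional number of lines. We round it in several shifted ways so that the mean changeover cost does not increase. Rounding with this property is familiar from server provisioning (Albers and Quedenfeld, 2018).

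*Proof of Theorem 3.3.* Carry out the construction of §5 with $\gamma=\gamma_N(\Theta)$, so that $E_N(\Theta)=M$. By Proposition 5.1(ii), the buffer is not oversized exactly when $E_N\le M$ on $[0,\Theta]$. If $h=0$, every proper curve is increasing, so $E_N$ is increasing and this condition holds.

Proposition 5.1(i) now provides continuous functions $g_n$ satisfying (2.2), (2.3) and
$$-U\le g_n\le M\quad\text{on }[0,\Theta].\tag{7.1}$$
Choose antiderivatives $f_n$ satisfying (2.5).

Take policies for $N_1$ and $N_2$ lines with finite average costs. Let $\nu,\bar X,\bar A,\bar R$ be the averages of their processes $n,X,A,R$ with weights $\theta$ and $1-\theta$. Then $\bar X\in[0,\Theta]$, $\nu$ is a multiple of $1/d$ in $[0,N]$, and
$$d\bar X=-(b_0+\lambda\nu)\,dt+\sqrt2\,dB+d\bar A-d\bar R.$$
For $i=0,\dots,d-1$ let
$$n_i(t)=\min\{N,\lceil\nu(t)+i/d\rceil\}.$$
For multiples $\nu$ of $1/d$ we have $\sum_i\lceil\nu+i/d\rceil=\nu d+d-1$. Hence
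$$n_i\ge\nu,\qquad\frac1d\sum_i(n_i-\nu)\le1-\frac1d.\tag{7.2}$$
Each $n_i$ is a nondecreasing function of $\nu$. By the same identity, when $\nu$ jumps the mean of the $n_i$ moves in the same direction and by no more. The changeover cost is convex in the size of the jump. So the mean changeover cost of the processes $n_i$ is at most the weighted average of the changeover costs of the two policies.

Apply Itô's formula to $f_{n_i(t)}(\bar X(t))$. By (2.2) and (7.1), the $dt$ term is
$$g_{n_i}'-(b_0+\lambda\nu)g_{n_i}\ \ge\ \gamma-h\bar X+\lambda(n_i-\nu)g_{n_i}\ \ge\ \gamma-h\bar X-\lambda U(n_i-\nu).$$
The processes $\bar A$ and $\bar R$ may increase while $\bar X$ is in the interior, but (7.1) still bounds their contribution below by $-U\,d\bar A-M\,d\bar R$. By (2.5), each jump contributes at least minus its changeover cost.

Average over $i$, use (7.2) and take expectations. Let $J_1(T)$ and $J_2(T)$ be the expected costs of the two policies up to time $T$. We obtain
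$$\gamma T\le\theta J_1(T)+(1-\theta)J_2(T)+\Big(1-\frac1d\Big)\lambda UT+O(1).$$
Divide by $T$, let $T\to\infty$ and take the infimum over both policies. This gives (3.1) with $U$ in place of the minimum. The same argument with $n_i=\max\{0,\lfloor\nu-i/d\rfloor\}$ and the bound $g_n\le M$ gives it with $M$.

For sharpness, take $h=0$ and $P=m+d$ in Corollary 3.1. Let $N_1=m+1$, $N=P$ and $N_2=P+1$. Then $\theta=1/d$, $\min\{U,M\}=U$ for large $\Theta$, and
$$\gamma_N-\theta\gamma_{N_1}-(1-\theta)\gamma_{N_2}\to\Big(1-\frac1d\Big)(C_{m+1}-C_m)=\Big(1-\frac1d\Big)\lambda U.\qquad\square$$

**Observation 1.** The hypothesis on the buffer cannot simply be dropped. Fix $h>0$ and $\Theta$, and let $U,M\to0$. Running every line minimizes the backlog along each path, so $\gamma_N$ tends to
$$h\Big(\frac1{b_N}-\frac{\Theta}{e^{b_N\Theta}-1}\Big).$$
This is strictly concave in $b_N$ for $b_N<0$, while the last term of (3.1) tends to zero.

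## 8. A numerical example

Increasing marginal value appears well before the limit of Theorem 3.1. Let $b_n=2n-5$, which is proportional to the rates of Ormeci Matoglu, Vande Vate and Wang (2015). Let $h=0$, $U=1$, $M=3000$ and $k=15$.

When $h=0$, the inverse of $G_n$ is $z_n+L_n(p)$, where $L_n(p)=b_n^{-1}\log(1+b_np/\gamma)$. For the two targets below, the construction of §5 keeps three lines running permanently and switches lines four through seven. The increment $\Delta_n=z_n-z_{n-1}$ then solves
$$\int_{-\gamma/b_n}^\infty\big(\Delta_n+L_n(p)-L_{n-1}(p)\big)^+dp=k\lambda=30,$$
and
$$\Theta_N(\gamma)=-L_3(-U)+\sum_{n=4}^N\Delta_n+L_N(M).$$

**Table 1.** *Buffer requirements for two cost targets, rounded to three decimals*

| $N$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\Delta_N$ for $\gamma=3$ | | 1.609 | 0.624 | 0.340 | 0.217 |
| $\Theta_N(3)$ | 7.314 | 4.684 | 4.342 | 4.243 | 4.207 |
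| $\Delta_N$ for $\gamma=2.85$ | | 1.637 | 0.631 | 0.343 | 0.218 |
| $\Theta_N(2.85)$ | 7.392 | 4.755 | 4.414 | 4.315 | 4.278 |

Both rows of buffer requirements are convex, as Theorem 3.2 requires. In each, the sixth line saves less than a third as much buffer as the fifth.

Now fix $\Theta=4.33$. The table shows that $\gamma_5>3$ and $\gamma_6<2.85$. Running four lines permanently costs
$$Ub_4+\frac{(U+M)b_4}{e^{b_4\Theta}-1}<3.021.$$
Hence $V_5<0.021$ and $V_6>0.15$. Measured in cost, the sixth line is worth more than seven times as much as the fifth.

## References

Albers, S. and Quedenfeld, J. (2018). Optimal algorithms for right-sizing data centers. In *Proceedings of the 30th ACM Symposium on Parallelism in Algorithms and Architectures*.

Chernoff, H. and Petkau, A. J. (1978). Optimal control of a Brownian motion. *SIAM Journal on Applied Mathematics* **34** 717–731.

Dyer, M. E. and Proll, L. G. (1977). On the validity of marginal analysis for allocating servers in M/M/c queues. *Management Science* **23** 1019–1022.

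Ghosh, A. P. and Weerasinghe, A. P. (2007). Optimal buffer size for a stochastic processing network in heavy traffic. *Queueing Systems* **55** 147–159.

Maccio, V. J. and Down, D. G. (2016). Exact analysis of energy-aware multiserver queueing systems with setup times. In *Proceedings of IEEE MASCOTS 2016*.

Menaldi, J. L. and Taksar, M. I. (1989). Optimal correction problem of a multidimensional stochastic system. *Automatica* **25** 223–232.

Miao, L. (2026). Optimal control of scalar diffusions with finite action sets. arXiv:2610.37344.

Ormeci Matoglu, M. and Vande Vate, J. (2011). Drift control with changeover costs. *Operations Research* **59** 427–439.

Ormeci Matoglu, M., Vande Vate, J. and Wang, H. (2015). Solving the drift control problem. *Stochastic Systems* **5** 324–371.

Ormeci Matoglu, M., Vande Vate, J. H. and Yu, H. (2019). The economic average cost Brownian control problem. *Advances in Applied Probability* **51** 300–337.

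Rath, J. H. (1977). The optimal policy for a controlled Brownian motion process. *SIAM Journal on Applied Mathematics* **32** 115–125.

Vande Vate, J. H. (2021). Average cost Brownian drift control with proportional changeover costs. *Stochastic Systems* **11** 218–263.

Weber, R. R. (1980). On the marginal benefit of adding servers to G/GI/m queues. *Management Science* **26** 946–951.
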